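# Isoperimetry and the Optimal Delay of Quickest Search for Small Exchangeable Structures in Large Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $n$ nodes is considered, in which an unknown set of $m$ nodes generates dependent data. Each node on its own generates an i.i.d. sequence with the same law, and the sequences are read in order, one measurement at a time. The goal is to name $p$ dependent nodes, with error probability at most $\alpha$, using the fewest measurements on average. For fixed $m$ and a fixed exchangeable memoryless kernel with pairwise mutual information $I>0$ and finite total correlation, the optimal average delay is shown to be $(\kappa+o(1))\,n\log n/I$ as $n\to\infty$, provided that $\alpha\to0$ and $\log(1/\alpha)=o(n\log n)$. The constant $\kappa$ does not depend on $p$ and is the value of a variational problem of isoperimetric type. For a Gaussian pair with correlation $\rho\in(0,1)$, it equals $\frac12+\frac1{2\pi}\arccos\frac{1+\rho}{2}$. Closed forms are obtained for every $m$ when the nodes carry copies of a discrete source, and in the weak and strong correlation limits of the Gaussian model. When side information confines a dependent pair to the edges of a regular graph of growing degree, the sharp delay is determined for expanders and for sparse rings.**

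***Index Terms*—Correlation, isoperimetry, noise stability, quickest search, side information.**

## I. Introduction

In many networks, the only trace of a local event is a dependence among a few data streams. Sensors that record a common source, or accounts that act in concert, can each look ordinary when inspected alone. Locating such a group is harder than locating an outlier, because a node can be judged only against partners that are themselves unknown.

Heydari and Tajer [1] formalized this task as a quickest search problem: name $p$ members of a correlated set of $m$ nodes among $n$, with error probability at most $\alpha$ and the least average delay. As $\alpha\to0$, they give the delay as $\min\{p/I_1,(n-m)/I_0\}\,|\log\alpha|$, where $I_0$ and $I_1$ are information rates of the data. They also report a $p$-fold gain from side information when $n$, $m$ and $p$ grow together. This asymptote measures the cost of confirming a candidate. The present paper concerns the cost of finding one in a large network.

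Related work falls into two directions. In the first, all streams are observed. The light bulb problem asks for a correlated pair among $n$ random sequences, with running time as the figure of merit [2]–[4]. Sequential isolation of dependent streams at vanishing error levels is studied in [5].

In the second direction, the sampling is controlled. When the anomalous nodes have a distinct marginal law, they can be tested individually [6]. For correlated Gaussian nodes with identical marginals, Castro, Lugosi and Savalle [7] prove a lower bound that is linear in $n$ at fixed $m$, correlation and error probability. Their test for unstructured sets spends an additional logarithmic factor. Liu and Bubeck [8] give adaptive algorithms for finding the most correlated nodes and leave adaptive lower bounds open. Both papers draw a fresh random vector in each round, whereas here each node's sequence is read in order.

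This paper determines the optimal average delay, including its leading constant, for structures of fixed size with an exchangeable, memoryless and pairwise dependent kernel of finite total correlation. For a Gaussian pair with correlation $\rho\in(0,1)$, when $\alpha\to0$ and $\log(1/\alpha)=o(n\log n)$, the result reads

$$\mathsf{AD}^*\sim\left(1+\frac1\pi\arccos\frac{1+\rho}{2}\right)\frac{n\log n}{\log\frac1{1-\rho^2}}.$$

It is attained by sorting the nodes according to their first measurement and scanning them in that order. The converse shows that no adaptive comparison among the nodes improves the leading term. To our knowledge, no earlier publication determines this constant.

The main step reduces an arbitrary strategy to one in which each node is scheduled according to its own data. The reduction adapts the part-by-part sampling argument of Goldreich, Goldwasser and Ron [9]. It is related in spirit to sparse transference [10] and to the comparison of centralized and distributed controls for convex costs [11]. The Gaussian constant then follows from Borell's noise stability theorem [12], [13]. Grouping sequences by a few coordinates, so that correlated ones tend to fall together, is a known algorithmic idea [3].

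## II. Problem Formulation

### A. Data Collection Model

Each node $i\in\mathcal N\triangleq\{1,\dots,n\}$ generates a sequence $X^i=(X^i_1,X^i_2,\dots)$. At time $t$, a strategy uses its past measurements and an independent random seed to select a node $\psi(t)$. It then receives the first unread variable of that node. At a stopping time $\tau$ it declares a set $\delta$ of $p$ nodes. We write $\Phi=(\tau,\delta,\psi)$.

### B. Data Model

An unknown set $\mathcal M$ consists of $m\ge2$ nodes, called members, and $1\le p\le m$. The vectors $(X^i_u)_{i\in\mathcal N}$ are independent over $u$. In each vector, the members' coordinates have joint density $f_1$. The other coordinates have density $f_0$ and are independent of everything else. Discrete laws are allowed, and logarithms are natural.

We assume that $f_1$ is symmetric in its arguments and that its one-dimensional marginals equal $f_0$. For $(V_1,\dots,V_m)\sim f_1$, define the mutual informations

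$$J_k\triangleq I(V_k;V_1,\dots,V_{k-1}),\qquad I\triangleq J_2. \tag{1}$$

Symmetry gives $J_2\le\dots\le J_m$. We assume that $I>0$ and $J_m<\infty$.

Let $\ell_k$ be the density of $(V_1,\dots,V_k)$ divided by the product of its marginals, with $\ell_0=\ell_1=1$. The *likelihood ratio* of a finite collection of variables is the product, over indices $u$, of $\ell_k$ evaluated at the $k$ variables of the collection that have index $u$. Averaging it over one node's variables under $f_0$ gives the likelihood ratio of the remaining ones.

If the collection consists of the first $z_i$ variables of each $i\in B\subseteq\mathcal M$, the chain rule shows that its log-likelihood ratio has mean

$$\sum_{j=2}^{|B|}J_j\,z_{(j)}, \tag{2}$$

where $z_{(1)}\ge z_{(2)}\ge\cdots$ is the decreasing rearrangement. By the law of large numbers, the deviation from (2) is $o(L)$ in probability as $L\to\infty$, uniformly over $z_i=O(L)$.

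The *Gaussian kernel* is the centered normal law with unit variances and all correlations equal to $\rho\in(0,1)$. This is the covariance used in the simulations of [1], and it has $I=-\frac12\log(1-\rho^2)$.

### C. Side Information and Objective

Side information is a known $d$-regular graph $G$ on $\mathcal N$ in which $\mathcal M$ is a clique. Its neighborhoods play the role of the candidate sets $\mathcal S_i$ of [1]. Let $\mathcal C$ be the family of its $m$-cliques. We assume that all nodes lie in the same number of these cliques, and that

$$d\to\infty,\qquad |\mathcal C|=n\,d^{\,m-1-o(1)}. \tag{3}$$

The absence of side information corresponds to the complete graph, with $d=n-1$. For $m=2$, every regular graph of growing degree qualifies.

Let $\mathsf{AD}(\Phi)\triangleq\mathbb E\{\tau\}$, with $\mathcal M$ uniform on $\mathcal C$, and let $\mathsf{DE}(\Phi)\triangleq\max_{\mathcal M\in\mathcal C}\mathbb P_{\mathcal M}(\delta\not\subseteq\mathcal M)$. The quantity of interest is

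$$\mathsf{AD}^*\triangleq\inf\{\mathsf{AD}(\Phi):\mathsf{DE}(\Phi)\le\alpha\}. \tag{4}$$

On the complete graph, randomly relabeling the nodes shows that (4) is also the minimax delay.

The assumptions of this section hold in all theorems. Limits are taken as $n\to\infty$, with $m$, $p$ and the kernel fixed. We write $L\triangleq\log d$ and $T\triangleq L/I$.

*Remark 1:* The analysis in [1] assumes that the rates $I_0$ and $I_1$ do not depend on the sequence of nodes measured. Here they do, since measuring a single node yields no information. The results below therefore complement those of [1].

## III. Quickest Search Algorithm

### A. Definitions

We measure the depth to which a node has been read in units of $T$. For member depths $h\in[0,\infty)^m$, define

$$\Theta(h)\triangleq\max_{2\le k\le m}\frac1{(k-1)I}\sum_{j=2}^kJ_j\,h_{(j)}. \tag{5}$$

By (2), the condition $\Theta(h)\ge1$ says that some $k$ members have accumulated $(k-1)\log d$ nats of evidence. This is the amount needed to single out $k-1$ partners of a given node.

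The function $\Theta$ is continuous, nondecreasing and positively homogeneous, and

$$h_{(2)}\le\Theta(h)\le\frac{J_m}{I}h_{(2)},\qquad \Theta(h)\ge1\iff\Theta(\min\{h,1\})\ge1. \tag{6}$$

For the equivalence, note that both sides hold if $h_{(2)}\ge1$. Otherwise, the truncation changes only $h_{(1)}$, which does not appear in (5).

Let $\xi^i=(X^i,U^i)$, where the $U^i$ are independent uniform variables on $[0,1]$, independent of the data. A *plan* $g$ with $R$ stages consists of measurable functions

$$0=g^i_0\le g^i_1\le\dots\le g^i_R=1,\qquad i\in\mathcal N.$$

It assigns depth $h^i_r\triangleq g^i_r(\xi^i)$ to node $i$ at stage $r$. Let $r^*$ be the first stage at which $\Theta((h^i_r)_{i\in\mathcal M})\ge1$. Set

$$x_r\triangleq\frac1n\sum_i\mathbb E\{h^i_r\},\qquad s_r\triangleq\mathbb P(r^*\le r).$$

The cost of the plan is

$$C(g)\triangleq\mathbb E\{x_{r^*}\}=\sum_{r=0}^{R-1}(x_{r+1}-x_r)(1-s_r). \tag{7}$$

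Let $\kappa(G)$ be the infimum of (7) over all plans. A plan is *homogeneous* if $g^i_r$ does not depend on $i$. Its cost then depends only on the kernel, and we define

$$\kappa\triangleq\inf\{C(g):g\text{ is homogeneous}\}. \tag{8}$$

A good plan makes $s_r$ large for a given volume $x_r$. In particular, for any nondecreasing function $F$, (7) gives

$$s_r\le F(x_r)\ \text{ for all } r\quad\Longrightarrow\quad C(g)\ge\int_0^1(1-F(x))\,\mathrm dx. \tag{9}$$

Suppose that $\Theta(h)\ge1$ forces $\sum_ih_i\ge\theta$ for some $\theta\in(0,2]$. Markov's inequality then gives $s_r\le\min\{1,mx_r/\theta\}$, and hence

$$1\ge\kappa\ge\kappa(G)\ge\frac{\theta}{2m}. \tag{10}$$

By (6), one can always take $\theta=2I/J_m$.

### B. Dynamic Node Selection

Let $b\triangleq\lceil\sqrt L\rceil$. A plan is *short* if each $h^i_r$ depends only on $U^i$ and the first $b$ variables of node $i$. The algorithm takes a short plan and a constant $\epsilon>0$ as inputs.

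At stage $r$, node $i$ is read up to index $b+\lceil(1+2\epsilon)Th^i_r\rceil$. For a clique $B$ of at most $m$ nodes, let $\Lambda_r(B)$ be the likelihood ratio of its variables from index $b+1$ up to these planned indices. A clique with $2\le|B|\le m$ is *flagged* at stage $r$ if

$$\Lambda_r(B)\ge d^{(1+\epsilon)|B\setminus B'|}\Lambda_r(B')\quad\text{for all }\emptyset\ne B'\subsetneq B. \tag{11}$$

Many false cliques may be flagged. It suffices that their expected number is $o(n)$, since each can be dismissed with $O(L)$ measurements on average.

### C. Stopping Time and Decision Rule

Let $b'\triangleq b+\lceil(1+2\epsilon)T\rceil$ and $\gamma\triangleq\log(n^2/\alpha)$. Associate with each edge $\{i,j\}$ the random walk

$$S_t\triangleq\sum_{u=b'+1}^{b'+t}\log\ell_2(X^i_u,X^j_u). \tag{12}$$

A *test at level $v$* follows this walk until $S_t\ge\gamma$ or $S_t\le-v$. In the first case the edge is *confirmed*. The test reuses stored measurements and reads the two nodes further when needed.

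The process stops as soon as the confirmed edges cover at least $p$ nodes, and it declares $p$ of them.

**Algorithm 1:** search along a short plan.

1. Read the first $b$ variables of every node and compute the depths $h^i_r$.
2. For $r=1,\dots,R$:
   - Read every node up to its planned index.
   - Test at level $L$ every edge contained in a flagged clique.
   - If some edge has been confirmed, choose one of its ends $i$. Test at level $L$ every edge at $i$ whose likelihood ratio on the first $b$ indices is at least $1$.
3. For $k=1,2,\dots$, test every edge at level $kL$.

## IV. Performance Analysis

We begin with the converse, which shows that no adaptive strategy outperforms the best plan to first order.

*Theorem 1:* If $\alpha\to0$, every strategy with $\mathsf{DE}(\Phi)\le\alpha$ satisfies

$$\mathsf{AD}(\Phi)\ge(\kappa(G)-o(1))\,\frac{n\log d}{I}.$$

*Proof:* See Appendix A. ■

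The next two theorems give the reliability and the delay of the algorithm.

*Theorem 2:* Algorithm 1 stops almost surely and satisfies $\mathsf{DE}\le\alpha$.

*Proof:* See Appendix B. ■

*Theorem 3:* Fix $\epsilon$ and $R$, and let $\alpha\to0$. For any short plan $g$ with $R$ stages, which may depend on $n$, Algorithm 1 satisfies

$$\mathsf{AD}\le\big((1+2\epsilon)C(g)+o(1)\big)\frac{n\log d}{I}+O\Big(\log\frac1\alpha\Big).$$

*Proof:* See Appendix C. ■

On the complete graph, these bounds meet.

*Theorem 4:* Let $\alpha\to0$ with $\log(1/\alpha)=o(n\log d)$. Then $\mathsf{AD}^*\le(\kappa+o(1))\,n\log d/I$. Without side information, for every $p\in\{1,\dots,m\}$,

$$\mathsf{AD}^*=(\kappa+o(1))\,\frac{n\log n}{I}. \tag{13}$$

*Proof:* See Appendix D. ■

It remains to evaluate $\kappa$. Call a measurable function $\phi$ a *ranking* if $\phi(\xi^i)$ is uniform on $[0,1]$.

*Theorem 5:* For $m=2$ and $\mathcal M=\{1,2\}$,

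$$\kappa=\frac12+\frac12\inf_{\text{rankings }\phi}\mathbb E\,|\phi(\xi^1)-\phi(\xi^2)|. \tag{14}$$

For the Gaussian kernel, ranking by the first measurement attains the infimum, and

$$\kappa=\frac12+\frac1{2\pi}\arccos\frac{1+\rho}2. \tag{15}$$

*Proof:* See Appendix E. ■

The infimum in (14) is a continuous version of the minimum linear arrangement problem of Harper [14]. Scanning in a random order costs $2/3$. For the values $\rho=0.5$ and $\rho=0.7$ used in [1], the optimal constants are approximately $0.615$ and $0.588$.

For larger structures, let $\chi(y)\triangleq\mathbb P(\mathrm{Binomial}(m,y)\ge2)$. Let $\hat\chi$ be its least concave majorant on $[0,1]$, and define

$$c_m\triangleq1-\int_0^1\hat\chi(y)\,\mathrm dy.$$

For example, $c_2=1/2$ and $c_3=229/512$.

*Theorem 6:* Let $m\ge2$.

(a) If the members carry identical copies of a discrete i.i.d. source with entropy $H\in(0,\infty)$, then $I=H$ and $\kappa=c_m$.

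(b) For the Gaussian kernel,

$$\frac1m\le\kappa<\frac2{m+1},\qquad\lim_{\rho\to0}\kappa=\frac2{m+1},\qquad\lim_{\rho\to1}\kappa=c_m.$$

The infimum of the cost over homogeneous plans that ignore the data is exactly $2/(m+1)$.

*Proof:* See Appendix F. ■

Thus, in the Gaussian model, choosing the scanning order from the data improves the leading term for every $m$ and every $\rho\in(0,1)$.

## V. Gain of Side Information

Side information can help in two ways. It reduces the required depth from order $\log n$ to order $\log d$. It may also suggest a scanning order that keeps the members close together. The following theorem separates these effects.

*Theorem 7:* Let $\alpha\to0$ with $\log(1/\alpha)=o(n\log d)$, and write $\mathsf{AD}^*=A_G\,n\log d/I$.

(a) For the Gaussian kernel with any $m$, and for any kernel with $m=2$,

$$\frac1m-o(1)\le A_G\le\kappa+o(1).$$

(b) If $m=2$ and all adjacency eigenvalues of $G$ except the largest are $o(d)$ in absolute value, then $A_G\to\kappa$.

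(c) Let $G$ be a ring in which each node is joined to its $d$ nearest nodes, with $d$ even and $d=o(n)$. Then

$$A_G\le\frac{(m-1)I}{2(J_2+\dots+J_m)}+o(1). \tag{16}$$

In particular, $A_G\to1/2$ for $m=2$. For the Gaussian kernel, the constant in (16) tends to $1/m$ as $\rho\to0$.

*Proof:* See Appendix G. ■

A uniformly random $d$-regular graph with $d=O(n^{2/3})$ has nontrivial eigenvalues $O(\sqrt d)$ with high probability [15]. Part (b) therefore applies to random side information in this range.

For the Gaussian kernel, Theorems 4, 6 and 7 show that the ratio of the optimal delays without and with side information lies between

$$(1-o(1))\frac{\log n}{\log d}\quad\text{and}\quad\Big(\frac{2m}{m+1}+o(1)\Big)\frac{\log n}{\log d},$$

whatever the value of $p$. In this regime, candidate sets of size $n^{1-o(1)}$ yield a gain smaller than two.

## VI. Conclusion

For the fixed-size exchangeable structures of Section II, when $\alpha\to0$ and $\log(1/\alpha)=o(n\log n)$, the optimal average delay is governed by the variational constant (8). For a Gaussian pair, evaluating this constant amounts to Gaussian isoperimetry, and one measurement per node determines an optimal scanning order. For Gaussian structures with $m\ge3$ and fixed $\rho$, we have the exact characterization (8) and bounds within a factor of two, but no closed form. Growing $m$, temporal memory and out-of-order reading are not covered.

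## Appendix A: Proof of Theorem 1

### A. Reduction to Local Rules

We first prove a lemma in an abstract setting. Each node $i$ holds $K$ blocks of data $Y^i=(Y^i_1,\dots,Y^i_K)$. All $nK$ blocks are independent, and each $Y^i$ has law $\mu$.

A *controller* opens all the blocks one at a time, taking those of each node in order. Using an independent seed and the blocks already opened, it chooses the next block and attaches to it an action from a finite set $\mathcal A$, before seeing its content. The *label* $\lambda^i\in\mathcal A^K$ lists the actions at node $i$. A *local rule* is a measurable map $\sigma$ from one node's data to $\mathcal A^K$ whose $j$-th coordinate depends only on the first $j-1$ blocks.

Let $\pi$ be a distribution on ordered $q$-tuples $e$ of distinct nodes, such that each node belongs to $e$ with probability $q/n$. Let $w$ be a measurable function of the data and labels of a tuple, with $0\le w(y;\lambda)\le\bar w(y)$ for a bounded function $\bar w$. Assume that integrating $\bar w$ against $\mu$ in any $q-1$ arguments gives at most $W$, almost everywhere. Define

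$$\Delta\triangleq n\sum_{|e\cap e'|\ge2}\pi(e)\pi(e')\,\mathbb E\{\bar w(Y^e)\bar w(Y^{e'})\}.$$

The *value* of a random labeling $\lambda$ is $\mathbb E\sum_e\pi(e)w(Y^e;\lambda^e)$.

*Lemma 1:* The value of any controller is at least the infimum of the values of labelings $\lambda^i=\sigma^i(Y^i)$ by local rules, minus $\omega(\Delta)$. The function $\omega$ depends only on $q,K,|\mathcal A|,W$, and $\omega(\Delta)\to0$ as $\Delta\to0$.

*Proof:* Fix an integer $P$ and $\eta\in(0,1)$. By averaging over random colorings, the nodes can be colored with $P$ colors so that the tuples with a repeated color have mass at most $q^2/P$. Delete these tuples. This does not increase the controller's value, and it decreases the value of any local rules by at most $Wq^2/P$.

We convert the colors one at a time, giving each converted node $j$ a random local rule $\sigma^j$. Let $H_c$ be the value after $c$ colors have been converted. In it, the pair $(Y^j,\lambda^j)$ of each converted node is replaced by $(y^j,\sigma^j(y^j))$, and $y^j$ is integrated against $\mu$. Unconverted nodes keep their data and the controller's original labels.

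Consider step $c$. Let $\mathcal G$ be generated by the seed, all data and the randomness of earlier steps. For a node $i$ of color $c$, let $F_i(y,\lambda)$ be the total contribution of the tuples containing $i$ when its data and label are set to $(y,\lambda)$, with converted nodes integrated out. This function is $\mathcal G$-measurable. No remaining tuple has two nodes of color $c$, so

$$H_c-H_{c-1}=\mathbb E\sum_{i\text{ of color }c}\Big[\int F_i(y,\sigma^i(y))\,\mu(\mathrm dy)-F_i(Y^i,\lambda^i)\Big]. \tag{17}$$

*1) Approximating $F_i$ from a sample.* For each converted node $j$, draw a fresh $Z^j\sim\mu$ and set $\zeta^j=\sigma^j(Z^j)$. For each node $j$ of color greater than $c$, set $(Z^j,\zeta^j)=(Y^j,\lambda^j)$. Put each node of color other than $c$ in a sample, independently with probability $\eta$.

Let $\hat F_i(y,\lambda)$ be $\eta^{-(q-1)}$ times the sum of $\pi(e)w$ over the remaining tuples $e\ni i$ whose other nodes are all sampled. In this sum, node $i$ carries $(y,\lambda)$ and each other node $j$ carries $(Z^j,\zeta^j)$. Define $\bar F_i(y)$ in the same way from $\bar w$, and let

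$$\Delta_i\triangleq\sum_{e,e'\ni i,\ |e\cap e'|\ge2}\pi(e)\pi(e')\,\mathbb E\{\bar w(Y^e)\bar w(Y^{e'})\}.$$

Let $y$ be either $Y^i$ or an independent draw from $\mu$. Given $\mathcal G$ and $y$, the sum $\hat F_i(y,\lambda)$ has mean $F_i(y,\lambda)$. Two of its terms are conditionally independent unless their tuples share a node other than $i$. Unconditionally, $y$ and the $Z^j$ are i.i.d. with law $\mu$. Hence, for each fixed $\lambda$,

$$\mathbb E\{(\hat F_i(y,\lambda)-F_i(y,\lambda))^2\}\le\eta^{-q}\Delta_i.$$

Similarly, given $y$ alone, $\bar F_i(y)$ has mean at most $qW/n$, and its expected conditional variance is at most $\eta^{-q}\Delta_i$. Put $\tilde F_i\triangleq\min\{\hat F_i,qW/n\}$. Since $0\le\hat F_i-\tilde F_i\le(\bar F_i-qW/n)_+$,

$$\mathbb E\max_\lambda|\tilde F_i(y,\lambda)-F_i(y,\lambda)|\le(|\mathcal A|^K+1)\sqrt{\eta^{-q}\Delta_i}. \tag{18}$$

*2) Choosing the rules.* Set $Q_K=\tilde F_i$. For $j=K,\dots,1$, obtain $\bar Q_j$ by integrating $Q_j$ over block $j$, and obtain $Q_{j-1}$ by minimizing $\bar Q_j$ over action $j$. The minimizers define a local rule $\sigma^i$ with $\int\tilde F_i(y,\sigma^i(y))\,\mu(\mathrm dy)=Q_0\triangleq v_i$. Since $Q_{j-1}\le\bar Q_j$,

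$$v_i-\tilde F_i(Y^i,\lambda^i)\le\sum_{j=1}^K(\bar Q_j-Q_j)(Y^i,\lambda^i). \tag{19}$$

*3) Comparing with the controller.* Condition on the seed, the data of all nodes of color other than $c$, the $Z^j$ and the sample. Let $N$ be the sample size. The functions $\tilde F_i$ are now determined by the labels $\zeta^j$ of the sampled nodes, for which there are $|\mathcal A|^{KN}$ possible lists.

Fix one such list and define $\tilde F_i$, $v_i$ and $Q_j$ from it. Under the conditioning, the blocks of color $c$ remain independent with their original laws, and each action is chosen before its block is seen. The terms on the right of (19), taken over all nodes of color $c$ in the order in which their blocks are opened, are therefore martingale differences. There are at most $nK$ of them, each bounded in absolute value by $qW/n$.

By the Azuma–Hoeffding bound, their sum is sub-Gaussian with variance proxy $Kq^2W^2/n$. The expected maximum of this sum over all lists is at most $qWK\sqrt{2N\log|\mathcal A|/n}$. Since $\mathbb E\{N\}\le\eta n$, the actual list satisfies

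$$\mathbb E\sum_{i\text{ of color }c}\big[v_i-\tilde F_i(Y^i,\lambda^i)\big]\le qWK\sqrt{2\eta\log|\mathcal A|}. \tag{20}$$

Insert (18) and (20) in (17) and sum over $c$. Note that $\sum_i\sqrt{\Delta_i}\le(n\sum_i\Delta_i)^{1/2}\le\sqrt{q\Delta}$, and that $H_P$ is an average of values of local rules. The total loss is at most

$$\frac{Wq^2}{P}+PqWK\sqrt{2\eta\log|\mathcal A|}+2(|\mathcal A|^K+1)\sqrt{q\Delta/\eta^q}.$$

The infimum of this expression over $P$ and $\eta$ tends to zero with $\Delta$. ■

### B. Truncated Likelihood Ratios

Fix $\epsilon$ such that $1/\epsilon\ge2$ is an integer. Let $K=\epsilon^{-2}$ and $\nu=\lceil T/K\rceil$. Divide the first $K\nu$ variables of each node into $K$ blocks of length $\nu$. Let $\mathbb P_0$ be the law under which all variables are i.i.d. with density $f_0$. Define the set of subcritical profiles

$$\mathcal D\triangleq\{a\in\{0,\dots,K\}^m:\Theta(a/K)\le1-\epsilon\}.$$

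We index a profile by the members in increasing order. By (6), at most one coordinate of $a\in\mathcal D$ equals $K$.

For $a\in\mathcal D$ and $B\subseteq\mathcal M$, let $\Lambda^a(B)$ be the likelihood ratio of the first $a_i$ blocks of the nodes $i\in B$. Define

$$\mathcal T_a\triangleq\big\{\Lambda^a(B)\le d^{(1-\epsilon/2)(|B|-1)}\text{ for all }\emptyset\ne B\subseteq\mathcal M\big\},\qquad \tilde\Lambda^a(\mathcal M)\triangleq\Lambda^a(\mathcal M)\mathbb 1_{\mathcal T_a}.$$

By (2) and (5), the mean of $\log\Lambda^a(B)$ under $\mathbb P_{\mathcal M}$ is at most $(1-\epsilon+o(1))(|B|-1)L$. Hence

$$\mathbb P_{\mathcal M}\Big(\bigcap_{a\in\mathcal D}\mathcal T_a\Big)=1-o(1). \tag{21}$$

Let $\mathcal G_{\mathcal M,a}$ be generated by the strategy's seed, the data of the nonmembers, the first $a_i$ blocks of each member $i$, and all data of the member with $a_i=K$, if there is one. No other member's variable in this list shares an index with that member's additional variables. The density of $\mathbb P_{\mathcal M}$ with respect to $\mathbb P_0$ on $\mathcal G_{\mathcal M,a}$ is therefore $\Lambda^a(\mathcal M)$, and

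$$\mathbb P_{\mathcal M}(E\cap\mathcal T_a)=\mathbb E_0\{\tilde\Lambda^a(\mathcal M)\mathbb 1_E\},\qquad E\in\mathcal G_{\mathcal M,a}. \tag{22}$$

Suppose that $|\mathcal M\cap\mathcal M'|=j$. Keep only the constraint of $\mathcal T_a$ for $B=\mathcal M\cap\mathcal M'$, if this set is nonempty, and integrate out $\mathcal M\setminus\mathcal M'$. This gives

$$\mathbb E_0\{\tilde\Lambda^a(\mathcal M)\tilde\Lambda^{a'}(\mathcal M')\}\le d^{(1-\epsilon/2)(j-1)_+}. \tag{23}$$

Now let $\mathcal M$ and $\mathcal M'$ be independent and uniform on $\mathcal C$. They intersect with probability at most $m^2/n$. For $j\ge2$, any $j$ nodes lie in at most $d^{m-j}$ cliques of $\mathcal C$, so (3) gives

$$\mathbb P(|\mathcal M\cap\mathcal M'|=j)\le n^{-1}d^{\,1-j+o(1)}. \tag{24}$$

### C. Reliable Strategies Rarely Stop at Subcritical Profiles

Fix $\Phi$ with $\mathsf{DE}(\Phi)\le\alpha$ and let $A\triangleq\mathsf{AD}(\Phi)/(nT)$. We may assume that $A\le1$.

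Let $N_i(t)$ be the number of measurements of node $i$ by time $\min\{t,\tau\}$. For $0\le r\le K$, define

$$t_r\triangleq r\nu n/\epsilon,\qquad a^i_r\triangleq\min\{K,\lceil N_i(t_r)/\nu\rceil\},$$

and set $a^i_{K+1}=K$. Write $a_r^{\mathcal M}=(a^i_r)_{i\in\mathcal M}$. For $r\le K$, let

$$u_r\triangleq\frac1{|\mathcal C|}\sum_{\mathcal M}\sum_{a\in\mathcal D}\mathbb E_0\big\{\tilde\Lambda^a(\mathcal M)\mathbb 1(a^{\mathcal M}_r=a)\big\}.$$

The events $\{a^{\mathcal M}_r=a\}$ and $\{a^{\mathcal M}_r=a,\ \tau\le t_r,\ \delta\subseteq\mathcal M\}$ belong to $\mathcal G_{\mathcal M,a}$. Indeed, the strategy can be simulated from that information, and both events fail if it requests an unavailable variable by time $t_r$.

Apply (22) and separate late stopping, wrong stopping and correct stopping. In the last case, $\mathcal M$ must contain the smallest node of $\delta$. Thus

$$u_r\le\mathbb P(\tau>t_r)+\alpha+\sum_{a\in\mathcal D}\mathbb E_0\max_i\frac1{|\mathcal C|}\sum_{\mathcal M\ni i}\tilde\Lambda^a(\mathcal M).$$

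Bounding the maximum by the Euclidean norm, each expectation is at most

$$\Big(\frac1{|\mathcal C|^2}\sum_{\mathcal M,\mathcal M'}|\mathcal M\cap\mathcal M'|\,\mathbb E_0\{\tilde\Lambda^a(\mathcal M)\tilde\Lambda^a(\mathcal M')\}\Big)^{1/2}.$$

This is $O(n^{-1/2})$ by (23) and (24). Consequently,

$$u_r\le\mathbb P(\tau>t_r)+o(1). \tag{25}$$

### D. From the Strategy to a Plan

Under $\mathbb P_0$, define a controller with $\mathcal A=\{1,\dots,K+1\}$ that simulates $\Phi$. If $\Phi$ first requests a variable of some block at a time in $(t_{r-1},t_r]$, the controller opens that block with action $r$. After time $\min\{\tau,t_K\}$, it opens the remaining blocks with action $K+1$. Variables beyond the last block are included in its seed.

For any label $\lambda$, let $a_r(\lambda)$ be the length of its longest initial segment with entries at most $r$. For the controller's labels, $a_r(\lambda^i)=a^i_r$. We use the same notation $a^i_r$ for other labelings.

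Apply Lemma 1 with $q=m+1$ and $e=(\mathcal M,i_0)$, where $\mathcal M$ is uniform on $\mathcal C$ and $i_0$ is uniform outside $\mathcal M$. Take

$$w=\sum_{r=0}^{K}\sum_{a\in\mathcal D}\tilde\Lambda^a(\mathcal M)\,\mathbb 1(a^{\mathcal M}_r=a)\,\frac{a^{i_0}_{r+1}-a^{i_0}_r}{K},\qquad\bar w=\sum_{a\in\mathcal D}\tilde\Lambda^a(\mathcal M).$$

The hypotheses hold with $W=(K+1)^m$. The event that $|e\cap e'|\ge2$ while $|\mathcal M\cap\mathcal M'|\le1$ has probability $O(n^{-2})$. Together with (23) and (24), this gives

$$\Delta\le d^{-\epsilon/2+o(1)}+O(1/n)\to0.$$

*1) The controller's value.* For $r<K$ we have $\sum_i(a^i_{r+1}-a^i_r)\le n/\epsilon+n$. The value is therefore at most

$$\frac{n}{n-m}\,\epsilon(1+\epsilon)\sum_{r<K}u_r+u_K.$$

Since $t_r\ge r\epsilon nT$, we have $\sum_r\mathbb P(\tau>t_r)\le1+A/\epsilon$ and $\mathbb P(\tau>t_K)\le\epsilon A$. By (25), the value is at most

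$$(1+\epsilon)(A+\epsilon)+\epsilon A+o(1)\le A+4\epsilon+o(1). \tag{26}$$

*2) The value of local rules.* Under local rules, the event $\{a^i_r=j\}$ depends only on the first $j$ blocks of node $i$. Hence (22) applies to $\{a_r^{\mathcal M}=a\}$.

Let $r^\circ\le K+1$ be the first $r$ with $a^{\mathcal M}_r\notin\mathcal D$. By monotonicity, $a^{\mathcal M}_r\in\mathcal D$ exactly when $r<r^\circ$. Given the tuple $e$, the label of $i_0$ is independent of the members' data. By (21) and (22), the value is thus at least $\mathbb E\{a^{i_0}_{r^\circ}\}/K-o(1)$, where the expectation is under the true model.

The depths $h^i_r=\min\{1,a^i_r/((1-\epsilon)K)\}$ define a plan $g$, and (6) gives $r^*\le r^\circ$. Averaging over nonmembers instead of all nodes changes $x_r$ by at most $m/n$. The value is therefore at least

$$(1-\epsilon)C(g)-o(1)\ge\kappa(G)-\epsilon-o(1), \tag{27}$$

uniformly over local rules.

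Lemma 1, (26) and (27) give $A\ge\kappa(G)-5\epsilon-o(1)$. Letting $\epsilon\to0$ completes the proof.

## Appendix B: Proof of Theorem 2

Call an edge *true* if it lies in $\mathcal M$, and *false* otherwise. The ends of a false edge are independent, so $e^{S_t}$ is a nonnegative martingale with mean one. Its walk ever reaches $\gamma$ with probability at most $e^{-\gamma}$. An error requires a confirmed false edge, and hence $\mathsf{DE}\le n^2e^{-\gamma}=\alpha$.

Let $\beta\triangleq\mathbb E_0\{\sqrt{\ell_2}\}$, which is less than one because $I>0$. Markov's inequality gives

$$\mathbb P(S_t>-v)\le e^{v/2}\beta^t\ \text{ (false edge)},\qquad\mathbb P(S_t<\gamma)\le e^{\gamma/2}\beta^t\ \text{ (true edge)}. \tag{28}$$

Thus every test ends almost surely. For a true edge, $e^{-S_t}$ is a nonnegative supermartingale, so

$$\mathbb P(S_t\le-v\text{ for some }t)\le e^{-v}. \tag{29}$$

Round $k\ge2$ of Step 3 is therefore reached with probability at most $m^2d^{-(k-1)}$. It follows that the algorithm stops almost surely.

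## Appendix C: Proof of Theorem 3

All estimates of error terms below are uniform in $\mathcal M$. Let $\mathcal E$ be the event that:

1. no false edge's walk ever reaches $\gamma$;
2. no true edge's walk ever falls to $-L$;
3. every true edge has likelihood ratio at least $1$ on the first $b$ indices;
4. some subset of $\mathcal M$ is flagged at stage $r^*$.

The first three conditions fail with probability at most $\alpha+m^2/d+m^2\beta^b=o(1)$.

For the fourth, condition on the $U^i$ and the first $b$ indices, which fixes all depths and $r^*$. By (2) and (5), some $B\subseteq\mathcal M$ with $|B|\ge2$ has conditional mean log-likelihood ratio at least $(1+2\epsilon)(|B|-1)L$. With probability $1-o(1)$, its score

$$\log\Lambda_{r^*}(B)-(1+\epsilon)(|B|-1)L$$

is positive. Singletons have score zero, so a nonempty subset of $\mathcal M$ with maximal score then has at least two nodes and satisfies (11).

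Thus $\mathbb P(\mathcal E)=1-o(1)$. On $\mathcal E$, a true edge is confirmed by stage $r^*$, and the tests at one of its ends confirm the other members. The algorithm therefore stops by the end of that stage. We bound four contributions to the delay.

*1) Tests of true edges.* No such test goes beyond the first passage of its walk above $\gamma$. Since measurements are reused, (28) bounds their total expected cost by $O(L+\gamma)=o(nL)+O(\log(1/\alpha))$.

*2) Planned measurements on $\mathcal E$.* Their number is at most $n(b+1)+(1+2\epsilon)T\sum_ih^i_{r^*}$. Given $\mathcal M$, the nonmembers' depths are independent of $r^*$. The expectation is therefore at most $(1+2\epsilon)nT\,C(g)+o(nL)$.

*3) Tests of false edges on $\mathcal E$.* Consider a clique $B\not\subseteq\mathcal M$. Let $B'=B\cap\mathcal M$ if this set is nonempty, and let $B'$ be any singleton of $B$ otherwise. Given the depths and the data of $B'$, the ratio $\Lambda_r(B)/\Lambda_r(B')$ has mean one. Hence $B$ is flagged at stage $r$ with probability at most $d^{-(1+\epsilon)|B\setminus B'|}$.

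There are at most $n+2^m$ choices of $B'$, and at most $d^j$ ways to extend each by $j$ nodes. The expected number of such flags over all stages is thus $O(nd^{-\epsilon})$. Also, the expected number of false edges at members whose likelihood ratio on the first $b$ indices is at least $1$ is at most $md\beta^b$.

These two sources account for every false edge tested on $\mathcal E$, and they contain $o(n)$ edges on average. They do not depend on variables with index beyond $b'$. By (28), each such test needs $O(L)$ measurements on average, including those needed to reach index $b'$. The total is $o(nL)$.

*4) The remaining measurements outside $\mathcal E$.* For each node, add to $b'$ the largest first-passage time to $-kL$ among its false edges. Let $D_k$ be the sum of these quantities over all nodes. It bounds the total cost of all planned measurements and all tests of false edges at levels up to $kL$.

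By (28) and a union bound over $d$ edges, each summand has $L^2$ norm $O(kL)$. Hence $\|D_k\|_2=O(nkL)$. By (29) and the Cauchy–Schwarz inequality, the remaining expected cost is at most

$$\|D_1\|_2\sqrt{\mathbb P(\mathcal E^c)}+\sum_{k\ge2}\|D_k\|_2\,m\,d^{-(k-1)/2}=o(nL).$$

Adding the four contributions proves the theorem.

## Appendix D: Proof of Theorem 4

Fix a homogeneous plan $g$ and $\epsilon>0$. Define a short plan $\hat g$ by

$$\hat h^i_r=\min\big\{1,(1+\epsilon)\,\mathbb E\{h^i_r\mid U^i,X^i_1,\dots,X^i_b\}\big\}.$$

Its mean depths satisfy $\hat x_r\le(1+\epsilon)x_r$. Since $b\to\infty$, martingale convergence, continuity of $\Theta$ and (6) give $\mathbb P(\hat r^*\le r^*)\to1$. Thus $C(\hat g)\le(1+\epsilon)C(g)+o(1)$. Theorems 2 and 3 give the upper bound, because $g$ and $\epsilon$ are arbitrary.

For the converse, take any plan on the complete graph. Define its *symmetrization* as follows. Each node uses its uniform variable to draw an index $j$ uniformly from $\mathcal N$, together with a new independent uniform variable, and then applies $g^j_r$.

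This plan is homogeneous and has the same $x_r$. Conditioned on the members drawing distinct indices, it also has the same $s_r$. Indices collide with probability at most $m^2/n$, so (7) gives $\kappa(G)\ge\kappa-m^2/n$. Theorem 1 now yields (13).

## Appendix E: Proof of Theorem 5

For $m=2$, we have $\Theta(h)=\min\{h_1,h_2\}$. Replacing $g_r$ by the indicator of $A_r=\{g_r=1\}$ preserves $r^*$ and does not increase $x_r$. It therefore suffices to consider nested sets $A_r$.

The law of $\xi^i$ has no atoms. Hence there is a ranking $\phi$ with $A_r=\{\phi\le x_r\}$ up to null sets, and then $x_{r^*}\ge\max\{\phi(\xi^1),\phi(\xi^2)\}$. Conversely, for any ranking, the sets $A_r=\{\phi\le r/R\}$ give $x_{r^*}\le\max\{\phi(\xi^1),\phi(\xi^2)\}+1/R$. Thus

$$\kappa=\inf_\phi\mathbb E\max\{\phi(\xi^1),\phi(\xi^2)\},$$

which is equivalent to (14).

For the Gaussian kernel, let $\mathsf N$ be the standard normal distribution function and define

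$$\Gamma(x)\triangleq\mathbb P\big(\mathsf N(X^1_1)\le x,\ \mathsf N(X^2_1)\le x\big).$$

We use Borell's theorem [12] in the form of [13, eq. (1.4)]. Let $X,X'$ be jointly Gaussian standard vectors in $\mathbb R^k$ whose cross-covariance is $\rho\in(0,1)$ times the identity. Then every measurable $f:\mathbb R^k\to[0,1]$ satisfies

$$\mathbb E\{f(X)f(X')\}\le\Gamma(\mathbb E\{f(X)\}).$$

Apply this to the conditional probability of $\{\phi\le x\}$ given the first $k$ variables, and let $k\to\infty$. Since $U^1$ and $U^2$ are independent, we obtain

$$\mathbb P\big(\max\{\phi(\xi^1),\phi(\xi^2)\}\le x\big)\le\Gamma(x).$$

The ranking $\phi(\xi^i)=\mathsf N(X^i_1)$ gives equality for all $x$ simultaneously, so it is optimal. With an independent standard normal variable $V$,

$$\kappa=\mathbb E\,\mathsf N(\max\{X^1_1,X^2_1\})=1-\mathbb P(V-X^1_1>0,\ V-X^2_1>0).$$

The two differences have correlation $(1+\rho)/2$. By Sheppard's orthant formula, the last probability is $\frac14+\frac1{2\pi}\arcsin\frac{1+\rho}2$. This proves (15).

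## Appendix F: Proof of Theorem 6

For both kernels, the members' sequences are i.i.d. given a latent sequence $Z$. In (a), $Z$ is the common source. In (b), $X^i_u=\sqrt\rho\,Z_u+\sqrt{1-\rho}\,V^i_u$, with independent standard normal variables $Z_u$ and $V^i_u$.

*1) Two general bounds.* By (6), the event $r^*\le r$ requires two members of depth at least $I/J_m$. For a homogeneous plan, the inequalities of Jensen and Markov give

$$s_r\le\mathbb E\,\chi\big(\mathbb P(h^i_r\ge I/J_m\mid Z)\big)\le\hat\chi(\min\{1,x_rJ_m/I\}),$$

where $i$ is a member. By (9),

$$\kappa\ge c_mI/J_m. \tag{30}$$

For an upper bound, take $y\in(0,1]$ and a ranking $\phi$ that does not depend on $U$. Define $A(x)=\{U\le y,\ \phi\le x/y\}$ for $x\le y$, and $A(x)=\{U\le x\}$ for $x>y$. These sets are nested and have probability $x$. Use the indicators of $A(r/R)$ as a plan and let $R\to\infty$. This gives

$$\kappa\le1-y\int_0^1\mathbb E\,\chi\big(y\,\mathbb P(\phi\le v\mid Z)\big)\,\mathrm dv-\int_y^1\chi(x)\,\mathrm dx. \tag{31}$$

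Since $\chi'(y)=m(m-1)y(1-y)^{m-2}$, the function $\chi$ is strictly convex on $[0,1/(m-1)]$ and concave afterwards. Hence $\hat\chi$ is a chord from the origin on some interval $[0,y^*]$ and equals $\chi$ on $[y^*,1]$.

*2) Identical copies.* Here $J_j=H$ for all $j$. The sequence $Z$ has an atomless law, so $\phi$ can be chosen as a function of $Z$. The first integral in (31) then equals $\chi(y)/2$, and the right side equals $c_m$ at $y=y^*$. Together with (30), this proves (a).

*3) Gaussian bounds and the limit $\rho\to1$.* Computing conditional variances gives

$$J_{j+1}=-\frac12\log\frac{(1-\rho)(1+j\rho)}{1+(j-1)\rho},\qquad J_{j+2}-J_{j+1}=-\frac12\log\Big(1-\frac{\rho^2}{(1+j\rho)^2}\Big)\le I. \tag{32}$$

Thus $J_j\le(j-1)I$. Chebyshev's sum inequality gives $\sum_{j\le k}(j-1)h_{(j)}\le\frac{k-1}2\sum_{j\le k}h_{(j)}$, so

$$\Theta(h)\le\frac12\sum_ih_i. \tag{33}$$

Now (10) with $\theta=2$ yields $\kappa\ge1/m$.

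In (31), rank the nodes by their first measurement. For $0<v<1$, the variable $\mathbb P(\phi\le v\mid Z)$ is nonconstant with mean $v$. Taking $y=1/(m-1)$ and using strict convexity gives $\kappa<1-\int_0^1\chi=2/(m+1)$.

As $\rho\to1$, this variable converges almost surely to $\mathbb 1(\mathsf N(Z_1)\le v)$, and $I/J_m\to1$ by (32). Then (30), together with (31) at $y=y^*$, gives $\kappa\to c_m$.

*4) Independent depths and the limit $\rho\to0$.* Fix a homogeneous plan and $\theta\in(0,2]$. Let $\xi^0,\dots,\xi^m$ now be independent copies of one node's data and uniform variable. Put $s'_r=\mathbb P(\sum_{i=1}^mg_r(\xi^i)\ge\theta)$.

Let $r_j$ be the first stage with $\sum_{i\ne j}g_r(\xi^i)\ge\theta$. Each $r_j$ is at least the first stage at which the sum over all $m+1$ copies reaches $\theta$. Hence $\sum_{j=0}^mg_{r_j}(\xi^j)\ge\theta$. Since $r_0$ is independent of $\xi^0$, symmetry gives

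$$\sum_r(x_{r+1}-x_r)(1-s'_r)=\mathbb E\{g_{r_0}(\xi^0)\}\ge\frac\theta{m+1}. \tag{34}$$

If the plan ignores the data, the members' depths are independent. Then (33) and (34) with $\theta=2$ give $C(g)\ge2/(m+1)$. The indicators of $\{U\le r/R\}$ approach this cost.

For a general homogeneous plan, fix an integer $K>m$ and round a member's depth at stage $r$ up to a multiple of $1/K$. By the Hermite expansion, the conditional mean given $Z$ of a square-integrable function of $\xi^i$ has at most $\rho$ times the variance of that function. Apply this to the indicators of the $K+1$ rounded values. The conditional and unconditional laws of the rounded depth then have expected total variation distance at most $\sqrt{(K+1)\rho}$.

The members are conditionally independent, so (33) gives $s_r\le s'_r+m\sqrt{(K+1)\rho}$ with $\theta=2-m/K$. By (34),

$$\kappa\ge\frac{2-m/K}{m+1}-m\sqrt{(K+1)\rho}.$$

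Letting $\rho\to0$ and then $K\to\infty$ completes the proof.

## Appendix G: Proof of Theorem 7

(a) Inequality (33) holds for the Gaussian kernel and for every kernel with $m=2$. The claim follows from (10) and Theorems 1 and 4.

(b) As in Appendix E, we may assume that all $g^i_r$ are indicators. For $v,v'\in[0,1]^n$, the spectral assumption gives

$$\frac1{nd}\sum_{(i,j):\,i\sim j}v_iv'_j=\Big(\frac1n\sum_iv_i\Big)\Big(\frac1n\sum_jv'_j\Big)+o(1),$$

uniformly in $v$ and $v'$. Take $v_i=g^i_r(\xi)$ and $v'_j=g^j_r(\xi')$, where $(\xi,\xi')$ has the joint law of two members, and take expectations. The left side becomes $s_r$. The product on the right becomes the corresponding probability for the symmetrized plan of Appendix D. Hence $\kappa(G)\ge\kappa-o(1)$, and Theorems 1 and 4 apply.

(c) The ring is vertex-transitive, and any $d/2+1$ consecutive nodes form a clique. It therefore satisfies the assumptions of Section II-C.

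Let $\bar h=(m-1)I/(J_2+\dots+J_m)\le1$, so that $\Theta(\bar h,\dots,\bar h)\ge1$. Number the nodes along the ring. Use the short plan

$$h^i_r=\bar h\,\mathbb 1(i\le rn/R)\quad\text{for }0\le r\le R,\qquad h^i_{R+1}=1.$$

A uniformly chosen member is uniform on the ring, and the other members lie within distance $d/2$ of it. Thus $s_r\ge r/R-O(d/n)$ for $r\le R$, and $s_R=1$. By (7),

$$C(g)\le\bar h\,\frac{R+1}{2R}+o(1).$$

Theorems 2 and 3 give (16), since $R$ and $\epsilon$ are arbitrary. For $m=2$, this matches the lower bound in (a). For the Gaussian kernel, (32) gives $J_j/I\to j-1$ as $\rho\to0$, and hence $\bar h/2\to1/m$.

## References

[1] J. Heydari and A. Tajer, "Quickest search for local structures in random graphs," *IEEE Trans. Signal Inf. Process. Netw.*, 2017, doi: 10.1109/TSIPN.2017.2731125.

[2] L. G. Valiant, "Functionality in neural nets," in *Proc. 1st Workshop Comput. Learn. Theory*, 1988.

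[3] R. Paturi, S. Rajasekaran, and J. Reif, "The light bulb problem," *Inf. Comput.*, vol. 117, no. 2, pp. 187–192, 1995.

[4] J. Alman, "An illuminating algorithm for the light bulb problem," *arXiv:1810.06740*, 2018.

[5] A. Chaudhuri and G. Fellouris, "Joint sequential detection and isolation for dependent data streams," *arXiv:2207.00120*, 2022.

[6] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, no. 3, pp. 1432–1450, 2015.

[7] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, pp. 7913–7927, 2014.

[8] C.-Y. Liu and S. Bubeck, "Most correlated arms identification," in *Proc. 27th Conf. Learn. Theory*, 2014, pp. 623–637.

[9] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, vol. 45, no. 4, pp. 653–750, 1998.

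[10] D. Conlon and W. T. Gowers, "Combinatorial theorems in sparse random sets," *Ann. Math.*, vol. 184, no. 2, pp. 367–454, 2016.

[11] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," *arXiv:2301.02901*, 2023.

[12] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, pp. 1–13, 1985.

[13] E. Mossel and J. Neeman, "Robust optimality of Gaussian noise stability," *arXiv:1210.4126*, 2012.

[14] L. H. Harper, "Optimal assignments of numbers to vertices," *J. Soc. Ind. Appl. Math.*, vol. 12, no. 1, pp. 131–135, 1964.

[15] N. Cook, L. Goldstein, and T. Johnson, "Size biased couplings and the spectral gap for random regular graphs," *Ann. Probab.*, vol. 46, no. 1, pp. 72–125, 2018.
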